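# ONE QUOTIENT IS ENOUGH: A SHORT PROOF OF THE CROSS-GROUP CONTRACTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When parameters are split into two groups, block-diagonal preconditioning ignores the curvature between them. The main theorem of *The Coupling Is the Lever* (Anonymous, 2027) states that a good enough approximation of this curvature gives faster local contraction than the block-diagonal update with any constant step size. We give a shorter, self-contained proof of the full theorem. Both contraction factors are maxima of one Rayleigh quotient, and each is handled by one substitution. The proof computes no block spectrum, uses no optimal-step formula, and estimates no Taylor remainder. The same quotient gives a necessary and sufficient condition for the improvement. We also give a short proof of that paper's companion theorem on saddles.

## 1 INTRODUCTION

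Multi-task models divide their parameters into shared and task-specific groups. Normalizing each group by its own curvature leaves an off-diagonal Hessian block $C$. Anonymous (2027), called the source paper below, shows that $\rho=\|C\|_2$ is the best contraction factor of the resulting block-diagonal update. It also shows that a preconditioner containing a good approximation $\widehat C$ of $C$ does strictly better.

Two routes to this result are available. The source paper diagonalizes block matrices through singular vectors, optimizes the step size, bounds a product of matrix square roots, and controls a nonlinear remainder. Alternatively, one can combine classical results on two-block preconditioning, optimal step sizes, and attracting fixed points with a perturbation estimate for $\widehat C$. Both routes give the two preconditioners separate analyses.

We treat them together. The linearized update is self-adjoint for the Hessian inner product and also for the preconditioner inner product. Its norm can therefore be computed in the latter, where the matrix inverse cancels and a ratio of two scalars remains.

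This note provides the following:

- **A three-step proof of the main theorem.** The hypotheses and conclusions are unchanged. Beyond elementary calculus, the only tools are the Cauchy–Schwarz inequality and the spectral theorem.
- **An exact criterion.** The quotient identifies precisely which approximations $\widehat C$ beat the block-diagonal factor.
- **A short proof of the saddle theorem.** The preconditioner in that theorem is an affine combination of the Hessian and its block diagonal, which reduces the claim to one increasing scalar function.

## 2 Related work

**Two-block preconditioning.** The number $\rho$ is the constant in the strengthened Cauchy–Bunyakowski–Schwarz inequality. Its use in comparing a quadratic form with its block-diagonal part is classical (Axelsson & Gustafsson, 1983; Eijkhout & Vassilevski, 1991; Axelsson & Karátson, 2010). Equation (7) below is that comparison, reproved in two lines. Forsythe & Straus (1955) and Eisenstat et al. (1982) study the optimality of diagonal and block-diagonal scaling, and Sharrock & Akyildiz (2026, Theorem 18) recall the two-block result in a learning setting. Peng & Yin (2024, Lemma 4) obtain the optimal factor $\rho$ for two-block least squares from the extreme eigenvalues and the optimal-step formula. The block-diagonal half of the main theorem is thus well known.

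**Local convergence.** The passage from a linearized contraction to local convergence is Ostrowski's theorem (Ortega & Rheinboldt, 1970, Chapter 10), and the source paper proves a version as its Lemma A.1. We invoke neither. We instead write the gradient as an averaged Hessian times the error, a standard device used for gradient descent by Nesterov (2004, Section 1.2.3).

**The closest proof.** The only earlier proof of the complete statement that we know is in Appendix A.2 of the source paper. Both theorems below are due to its authors, as is the bound $\varepsilon\le\|C-\widehat C\|_2/(1-\|\widehat C\|_2)$. Their Eq. (17) is the eigenvalue form of the standard identity in our Eq. (8). Our contribution is to arrange these familiar tools so that most of the intermediate computations are unnecessary.

## 3 Problem Definition

Let $L$ be a loss on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1,d_2\ge1$. Let $A$ be its Hessian at a stationary point, and assume that the diagonal blocks $A_{11},A_{22}$ are symmetric positive definite (SPD). Set

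$$D=\mathrm{diag}(A_{11},A_{22}),\qquad C=A_{11}^{-1/2}A_{12}A_{22}^{-1/2},\qquad \rho=\|C\|_2. \tag{1}$$

For a $d_1\times d_2$ matrix $\widehat C$ with $\|\widehat C\|_2<1$, set

$$M_*=D^{1/2}\begin{pmatrix}I&\widehat C\\ \widehat C^\top&I\end{pmatrix}D^{1/2},\qquad \varepsilon=\|M_*^{-1/2}(A-M_*)M_*^{-1/2}\|_2. \tag{2}$$

Appendix A.1 verifies that $M_*$ is SPD. Every SPD matrix $P$ defines an inner product $x^\top Py$, a norm $\|x\|_P=(x^\top Px)^{1/2}$, and an induced operator norm $\|T\|_P=\|P^{1/2}TP^{-1/2}\|_2$.

## 4 How One Quotient Controls the Update

### 4.1 When does the coupled update contract faster?

The following is Theorem 1 of the source paper.

**Theorem 1** (Local contraction; Anonymous, 2027)**.** *Let $\theta_*$ be a local minimum of $L$ with Hessian $A\succ0$, and assume $\|C-\widehat C\|_2<\rho(1-\|\widehat C\|_2)$. Then*

$$\|I-M_*^{-1}A\|_A=\varepsilon<\rho=\inf_{\eta>0}\|I-\eta D^{-1}A\|_A. \tag{3}$$

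*Assume in addition that, near $\theta_*$, the loss is $C^2$ and $M(\theta)$ is continuous and SPD with $M(\theta_*)=M_*$. For each $q\in(\varepsilon,\rho)$ there is a neighborhood of $\theta_*$ such that the iteration $\theta_{t+1}=\theta_t-M(\theta_t)^{-1}\nabla L(\theta_t)$, started anywhere in it, obeys*

$$\|\theta_t-\theta_*\|_A\le q^t\|\theta_0-\theta_*\|_A\qquad\text{for all }t\ge0.$$

The proof rests on the identity

$$\|I-P^{-1}A\|_A=\max_{x\ne0}\frac{|x^\top(P-A)x|}{x^\top Px},\qquad P\succ0.$$

Taking $P=D/\eta$ gives the right side of Eq. (3), and taking $P=M_*$ gives the rest. Appendix A.2 contains the complete argument, including this identity. It also shows that the exact condition for $\varepsilon<\rho$ is

$$\|C-(1+\rho)\widehat C\|_2<\rho\quad\text{and}\quad\|C-(1-\rho)\widehat C\|_2<\rho. \tag{4}$$

### 4.2 What changes at a saddle?

When $\rho>1$, the Hessian is indefinite. Call $x\ne0$ a *mode* of curvature $\mu$ if $Ax=\mu Dx$. Equivalently, $D^{1/2}x$ is an eigenvector of the normalized Hessian $D^{-1/2}AD^{-1/2}$. For $0\le\kappa<1$, let $M_\kappa$ be the matrix $M_*$ of Eq. (2) with $\widehat C=\kappa C/\rho$. The following is Theorem 2 of the source paper, where the Hessian is called $H$.

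**Theorem 2** (Unstable-mode amplification; Anonymous, 2027)**.** *Let $L$ be $C^2$ near a stationary point at which $A_{11},A_{22}\succ0$ and $\rho>1$. Fix $0<c_0<2$ and put $\eta_\kappa=c_0(1+\kappa)/(1+\rho)$. The linearized update $I-\eta_\kappa M_\kappa^{-1}A$ contracts each mode of positive curvature and multiplies the most unstable mode by*

$$a_\kappa=1+c_0\,\frac{\rho-1}{\rho+1}\,\frac{1+\kappa}{1-\kappa}. \tag{5}$$

*This factor exceeds one and is strictly increasing in $\kappa$.*

The proof, in Appendix A.3, needs only the two extreme curvatures. They come from the same scalar estimate that is used for Theorem 1.

## 5 Comparison with Earlier Proofs

Table 1 lists the arguments removed from the proof of Theorem 1.

Table 1: **Ingredients of the two proofs.**

| Claim | Source paper | This note |
|---|---|---|
| $\rho<1$ and $M_*\succ0$ | Two block spectra, built from singular-vector pairs | The scalar estimate (7) |
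| The block-diagonal optimum is $\rho$ | Extreme eigenvalues and a minimax formula for the step | Substitute $P=D/\eta$ |
| The coupled factor is $\varepsilon<\rho$ | Transfer of $\varepsilon$ to normalized coordinates, the norm of a third block matrix, and a matrix product bound | Substitute $P=M_*$ |
| Nonlinear convergence | Two asymptotic expansions, their product, and absorption of a remainder | Continuity of one matrix |

The proof also has fewer parts than the one assembled from the classical results in Section 2. It retains their elementary quadratic-form estimate, but needs no optimal-step theorem, separate perturbation argument, or attraction theorem. None of the removed steps is replaced by a citation.

## 6 Conclusion

The cross-group contraction theorem follows from one Rayleigh quotient, two substitutions, and continuity. Keeping the quotient exact yields the sharp condition (4). Like the original theorems, these results are local and concern the preconditioners of Eq. (2). They make no claim about the practical CoPEN algorithm of the source paper.

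## AI USE STATEMENT

This note was written by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Appendix A contains every proof in full. No claim depends on a numerical experiment.

## A PROOFS

### A.1 NOTATION AND ONE SCALAR ESTIMATE

We use the spectral theorem in the following form. A self-adjoint operator $T$ on a finite-dimensional real inner-product space has an orthonormal eigenbasis. Hence its extreme eigenvalues are the extreme values of $\langle x,Tx\rangle/\langle x,x\rangle$, and its operator norm is its largest absolute eigenvalue.

Let $\Sigma=\{x:x^\top Dx=1\}$. For $x\in\Sigma$, write $D^{1/2}x=(u;v)$, so that $\|u\|^2+\|v\|^2=1$. For a $d_1\times d_2$ matrix $X$, define the function $s_X=2u^\top Xv$ on $\Sigma$. It is linear in $X$, and Eqs. (1) and (2) give

$$x^\top Ax=1+s_C,\qquad x^\top M_*x=1+s_{\widehat C}. \tag{6}$$

Moreover,

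$$\max_\Sigma s_X=\|X\|_2,\qquad \min_\Sigma s_X=-\|X\|_2. \tag{7}$$

Indeed, $|s_X|\le2\|X\|_2\|u\|\|v\|\le\|X\|_2$. The two extremes are attained at $(u;v)=(a;\pm b)/\sqrt2$, where $a,b$ are unit vectors with $a^\top Xb=\|X\|_2$.

By Eqs. (6) and (7), $\|\widehat C\|_2<1$ implies $M_*\succ0$, and $A\succ0$ implies $\rho<1$.

### A.2 PROOF OF THEOREM 1 AND THE EXACT CRITERION

#### A.2.1 Proof of Theorem 1

*Proof.* **Step 1: One quotient.** Let $P$ be SPD and put $T=I-P^{-1}A$. The matrices $AT=A-AP^{-1}A$ and $PT=P-A$ are symmetric, so $T$ is self-adjoint for the inner products of both $A$ and $P$. Both operator norms therefore equal the largest absolute eigenvalue of $T$, and

$$\|T\|_A=\|T\|_P=\max_{x\in\Sigma}\frac{|x^\top(P-A)x|}{x^\top Px}. \tag{8}$$

**Step 2: Two substitutions.** For $P=D/\eta$, Eqs. (6)–(8) and $\rho<1$ give

$$\|I-\eta D^{-1}A\|_A=\max_\Sigma|1-\eta-\eta s_C|=|1-\eta|+\eta\rho\ \ge\ (1-\eta)\rho+\eta\rho=\rho,$$

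with equality at $\eta=1$. For $P=M_*$, we have $\|T\|_P=\|P^{-1/2}(P-A)P^{-1/2}\|_2=\varepsilon$ by definition. The same equations and the hypothesis give

$$\|I-M_*^{-1}A\|_A=\varepsilon=\max_\Sigma\frac{|s_{C-\widehat C}|}{1+s_{\widehat C}}\le\frac{\|C-\widehat C\|_2}{1-\|\widehat C\|_2}<\rho. \tag{9}$$

This proves Eq. (3).

**Step 3: Continuity.** Since $\nabla L(\theta_*)=0$, the fundamental theorem of calculus gives, for $\theta_t$ near $\theta_*$, the exact identity

$$\theta_{t+1}-\theta_*=T(\theta_t)(\theta_t-\theta_*),\qquad T(\theta)=I-M(\theta)^{-1}\int_0^1\nabla^2L\big(\theta_*+\tau(\theta-\theta_*)\big)\,d\tau.$$

The matrix $T(\theta)$ is continuous and $\|T(\theta_*)\|_A=\varepsilon<q$. Thus $\|T(\theta)\|_A\le q$ on some $A$-ball centered at $\theta_*$. A step from this ball multiplies the norm of the error by at most $q<1$, and so stays in the ball. Induction gives $\|\theta_t-\theta_*\|_A\le q^t\|\theta_0-\theta_*\|_A$. □

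#### A.2.2 The exact criterion

This extension is not needed for Theorem 1. Its case $q=\rho$ is Eq. (4).

**Proposition A.1** (Exact condition for a prescribed factor)**.** *Let $A\succ0$, $\|\widehat C\|_2<1$, and $q\ge0$. Then $\varepsilon<q$ if and only if $\|C-(1\pm q)\widehat C\|_2<q$ for both signs.*

*Proof.* The equalities in Eq. (9) use only $A\succ0$ and $\|\widehat C\|_2<1$. Hence $\varepsilon<q$ if and only if $\pm s_{C-\widehat C}<q(1+s_{\widehat C})$ throughout $\Sigma$ for both signs. By linearity, these inequalities read $\pm s_{C-(1\pm q)\widehat C}<q$, with matching signs. Now apply Eq. (7). □

The criterion covers cases that the hypothesis of Theorem 1 misses. For $C=\mathrm{diag}(0.9,0)$ and $\widehat C=\mathrm{diag}(0.9,0.4)$, that hypothesis would require $0.4<0.09$. Yet both norms in Eq. (4) equal $0.81$, which is below $\rho=0.9$.

### A.3 PROOF OF THEOREM 2

*Proof.* **Step 1: One scalar function.** The operator $D^{-1}A$ is self-adjoint for the inner product of $D$, so there is a basis of modes. By Eqs. (6) and (7), the extreme curvatures are $1-\rho$ and $1+\rho$. Put $k=\kappa/\rho\in[0,1)$. Comparing blocks shows that

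$$M_\kappa=(1-k)D+kA.$$

A mode of curvature $\mu$ therefore satisfies $M_\kappa x=(1-k+k\mu)Dx$. The linearized update multiplies it by $1-\eta_\kappa f(\mu)$, where

$$f(\mu)=\frac{\mu}{1-k+k\mu}.$$

On $[1-\rho,1+\rho]$, the denominator is at least $1-\kappa>0$, and $f'(\mu)=(1-k)/(1-k+k\mu)^2>0$.

**Step 2: The two endpoints.** If $\mu>0$, then $0<\eta_\kappa f(\mu)\le\eta_\kappa f(1+\rho)=c_0<2$, so the mode contracts. The largest multiplier occurs at $\mu=1-\rho$ and equals

$$1+\eta_\kappa\frac{\rho-1}{1-\kappa}=a_\kappa.$$

Since $\rho>1$ and $(1+\kappa)/(1-\kappa)$ is positive and strictly increasing on $[0,1)$, the factor $a_\kappa$ exceeds one and increases strictly with $\kappa$. □
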